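# THE EFFICIENT OUTCOME SET IN BICRITERIA MATROID INTERSECTION: A LOWER BOUND BEYOND QUASI-POLYNOMIAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the efficient outcome set when two linear criteria are maximized over the convex hull of the common bases of two matroids. For one matroid this set has polynomially many extreme points, and for shortest paths it has at most quasi-polynomially many. We show that no quasi-polynomial bound holds for the intersection of two general matroids. For an absolute constant $c>0$ and all large $n$, there are instances with at most $n$ elements and at least $2^{2^{c\sqrt{\log n}}}$ efficient extreme outcomes. One of the matroids is a partition matroid, and independence in the other can be tested in polynomial time. The second matroid is not claimed to be representable, and the result does not cover the assignment problem.

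*Key words.* Bicriteria linear programming, efficient outcome set, matroid intersection, parametric optimization, split matroid.

## 1. INTRODUCTION

A bicriteria linear program maps a polytope $X$ of decisions onto a polygon $Y$ of outcomes. The tradeoffs open to a decision maker are described by the efficient part $Y_E$ of this polygon. Benson's algorithm OUTSET [2] generates $Y_E$ by solving at most $4+2E$ linear programs, where $E$ is the number of efficient edges. The case for the method rests on the expectation that $Y_E$ is small. This leads to the question of which structural properties of $X$ keep $E$ small for every choice of the two criteria.

Some restriction is needed, since $E$ can be exponential for general linear programs (Murty [17]) and for network flows with large capacities (Zadeh [18]). Minimum cuts also give bad examples (Carstensen [4]). On the other hand, for the bases of any matroid of rank $r$ on $n$ elements, $E=O(nr^{1/3})$, and this is tight; see Dey [6] and Eppstein [8]. For shortest paths the worst case is $n^{\Theta(\log n)}$; see Gusfield [13], Carstensen [5], Mulmuley and Shah [16] and Gajjar and Radhakrishnan [11].

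Matroid intersection is the classical tractable problem that contains both of these well-behaved cases. It also contains the assignment problem, for which Hrubeš and Yehudayoff [14] place the worst case between $2^{\Omega(\log^2 n)}$ and $2^{O(n)}$. The best lower bound that we know of for matroid intersection is the bound $2^{\Omega(\log^2 n)}$ inherited from shortest paths. This leaves open whether the quasi-polynomial upper bound for paths extends to the whole class.

In this article we prove that it does not. We construct pairs of matroids on at most $n$ elements for which $Y_E$ has at least

$$2^{2^{c\sqrt{\log n}}}$$

extreme points. This eventually exceeds $2^{(\log n)^k}$ for every fixed $k$. Here $n$ counts variables; the inequality description of $X$ is implicit, as is usual for matroids. The instances have short integer coefficients and polynomial-time independence tests, so each weighted-sum problem is easy. We also deduce that weighted matroid intersection cannot be solved in polylogarithmically many rounds of quasi-polynomially many comparisons, even when the matroids are known in advance.

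As in the older examples [4, 16, 18], the optimal solution is made to spell out the binary digits of the tradeoff parameter. Finding a new digit uses up several copies of the earlier digits, and these losses multiply from one stage to the next. Our main contribution is a construction, called REFRESH, that removes the accumulated loss at a polynomial cost in size. Alternating composition with refreshing resembles Gentry's bootstrapping [12], although the mechanism is different.

Section 2 sets up the notation and three basic tools. Section 3 describes REFRESH. Section 4 validates it and proves the lower bound. Section 5 works through small examples, and Section 6 discusses what remains open.

## 2. NOTATION AND PRELIMINARIES

Logarithms are to base 2. Let $X\subseteq\mathbf R^n$ be the convex hull of the incidence vectors of the common bases of two matroids on $n$ elements. Edmonds [7] gave its description by linear inequalities. For a $2\times n$ matrix $C$, we consider the problem

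$$\text{(BX)}\qquad \text{VMAX}:\ Cx,\ \text{ s.t. } x\in X.$$

Let $Y=CX$. The *efficient outcome set* $Y_E$ consists of the points of $Y$ that are maximal in the componentwise order. Every maximizer over $Y$ of a weighted sum with positive weights belongs to $Y_E$.

Our instances will be described by networks. A *network* is a finite directed multigraph in which each node carries a matroid on the arc ends located at that node. A 0–1 vector $x$ indexed by the arcs *selects* the head end of arc $e$ if $x_e=1$, and the tail end if $x_e=0$. It is *feasible* if the selected ends form a base at every node.

Feasible vectors correspond to the common bases of two matroids on the set of all ends. The first is the partition matroid that allows one end of each arc. The second is the direct sum of the node matroids. Criteria $\sum a_ex_e$ and $\sum b_ex_e$, with the coefficients placed on the head ends, therefore define an instance of problem (BX).

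Fix a power of two $t\ge2$, and put

$$\Omega=\{0,1,\dots,2^t-1\},\qquad \lambda(\omega)=2\omega+1 .$$

We shall give each arc $e$ a *flow* $x_e:\Omega\to\{0,1\}$ and an integer *slope* $b_e$. We shall give its head and tail ends *prices* $p_e^+,p_e^-:\Omega\to\mathbf Z$. The *tension* of $e$ is the function

$$\tau_e=p_e^+-p_e^-+b_e\lambda .$$

Slopes are zero unless stated otherwise. We impose one condition on nodes and one on arcs.

**(C1)** For every $\omega$, the ends selected by $x(\omega)$ at the node form a base of minimum total price.

**(C2)** $\tau_e(\omega)\le\tau_e(\omega')$ whenever $x_e(\omega)=0$ and $x_e(\omega')=1$.

An arc is *strict* if $\tau_e(\omega)+2\le\tau_e(\omega')$ holds in (C2).

A *junction* is a node at which all ends have the same price function and inflow minus outflow does not depend on $\omega$. The number of selected ends at a junction is constant. We give it the uniform matroid of this rank, so that (C1) holds.

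The next result is the easy direction of Frank's weight-splitting criterion [10], used for many weights at once.

**Proposition 2.1.** *Suppose that (C1) holds at all nodes and (C2) on all arcs. Suppose also that the flows of the strict arcs determine $\omega$. Then there are integers $a_e$ with $|a_e|\le 1+\max|\tau_e|$ for which $Y_E$ has at least $2^t$ extreme points.*

*Proof.* By (C2) we can choose $a_e$ so that $a_e+\tau_e\ge0$ where $x_e=1$ and $a_e+\tau_e\le0$ where $x_e=0$. On strict arcs we can make both inequalities strict. Fix $\omega$. Every feasible vector $\xi$ satisfies

$$\sum_e(a_e+\lambda b_e)\xi_e=\sum_e(a_e+\tau_e)\xi_e-\sum_e\bigl(p_e^+\xi_e+p_e^-(1-\xi_e)\bigr)+\sum_ep_e^- .$$

The vector $x(\omega)$ maximizes the first sum on the right. By (C1), it minimizes the second. Hence $x(\omega)$ is optimal for the weights $(1,\lambda(\omega))$, and every optimal $\xi$ maximizes the first sum. In particular, every optimal $\xi$ agrees with $x(\omega)$ on the strict arcs.

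The $2^t$ optimal faces of $X$ are therefore pairwise disjoint. They are the preimages of the optimal faces of $Y$, so these are pairwise disjoint too. Each of the latter is efficient and contains an extreme point of $Y$. □

Apart from junctions, we use only one kind of node. Its matroid is an elementary split matroid; see Joswig and Schröter [15] and Bérczi et al. [3]. We include the short verification.

**Proposition 2.2.** *Let $0\le\kappa\le r$ be integers. Let $\mathcal H$ be a family of subsets of a finite set such that $|H\cap H'|\le2\kappa-r$ for distinct $H,H'\in\mathcal H$. Then the sets $I$ with $|I|\le r$ and $|I\cap H|\le\kappa$ for all $H\in\mathcal H$ are the independent sets of a matroid.*

*Proof.* Let $I,I'$ be two such sets with $|I|<|I'|$. Call $H$ tight if $|I\cap H|=\kappa$. Two distinct tight sets would give $2\kappa\le|I|+|H\cap H'|\le2\kappa-1$, so at most one set is tight.

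If none is tight, any element of $I'\setminus I$ can be added to $I$. If $H$ is tight, then $|I'\setminus H|\ge|I'|-\kappa>|I\setminus H|$. Thus $I'$ has an element outside $I\cup H$, and this element can be added. □

We shall assemble networks from pieces with loose arcs. A *signal* is a list $h$ of functions $\Omega\to\{0,1\}$ whose sum is constant. Its *length* is the number of functions in the list. We write $h^q$ for the concatenation of $q$ copies of $h$.

**Definition 2.1.** A *device* from a signal $h$ to a signal $g$ is a network with flows, slopes and prices that has two kinds of loose arcs.

- The *input arcs* have no tail ends, and their flows are the entries of $h$.
- The *output arcs* have head ends that are priced but lie at no node, and their flows are the entries of $g$.

Condition (C1) must hold at all nodes, and (C2) on all arcs other than the input arcs. We write $h\to g$ *with size* $S$ if, for **every** prescription of price functions on the output heads, there is such a device with at most $S$ arcs.

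Three operations on devices will be used.

1. Devices can be placed side by side, and their sizes add.
2. If $h\to g$ and $g\to f$, then $h\to f$, and the sizes add. Indeed, we build the second device first, prescribe the prices of its input heads for the output heads of the first device, and identify corresponding arcs.
3. One function of $\omega$ may be added to all prices in a device. This changes no tension. It preserves (C1) because all bases at a node have the same size.

**Proposition 2.3.** *Let $\Sigma$ be a finite set and let $\mu:\Omega\to\Sigma$. Let $h:\Sigma\to\{0,1\}^l$ and $g:\Sigma\to\{0,1\}^{l'}$ each have a constant number of ones. Suppose that $h(\sigma)$ and $h(\sigma')$ differ in at least $2l'$ places whenever $\sigma\ne\sigma'$. Then $h\circ\mu\to g\circ\mu$ with size $l+l'$. The device has one node, called a* gate, *and its output arcs are strict.*

*Proof.* Let $\kappa$ and $\kappa'$ be the numbers of ones in $h$ and $g$, and put $r=\kappa+l'-\kappa'$. Index the ends at the node by inputs $i$ and outputs $j$, and define

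$$H_\sigma=\{i:h_i(\sigma)=1\}\cup\{j:g_j(\sigma)=1\},$$
$$B_\sigma=\{i:h_i(\sigma)=1\}\cup\{j:g_j(\sigma)=0\}.$$

For $\sigma\ne\sigma'$, the words $h(\sigma)$ and $h(\sigma')$ share at most $\kappa-l'$ ones. Consequently,

$$|H_\sigma\cap H_{\sigma'}|\le\kappa-l'+\kappa'=2\kappa-r,\qquad |B_\sigma\cap H_{\sigma'}|\le\kappa .$$

Give the node the matroid of Proposition 2.2 for the family $\{H_\sigma\}$. Since $|B_\sigma|=r$ and $|B_\sigma\cap H_\sigma|=\kappa$, each $B_\sigma$ is a base.

Let $Z$ bound the prescribed prices $z_j$ in absolute value, and put $V=2Z+2$. At $\omega$, give price $-V$ to the ends in $H_{\mu(\omega)}$ and price $0$ to the other ends at the node. Every base has price at least $-V\kappa$. The selected set $B_{\mu(\omega)}$ attains this value, so (C1) holds. Output arc $j$ has tension $z_j+V\,(g_j\circ\mu)$ and is therefore strict. □

The last tool carries a flow between two price functions that may differ greatly. Let $g:\Omega\to\{0,1\}$, let $z$ be a price function, and let $M\ge0$ be an integer. Let $y=\sum_{j=1}^d2^{j-1}f_j$, where $f_j:\Omega\to\{0,1\}$.

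A *wire carrying $g$ from $z$ to $z+My$* has nodes $u_0,\dots,u_d$. All ends at $u_j$ have price $z+M\sum_{i\le j}2^{i-1}f_i$. For each $j=1,\dots,d$, the wire has

- two arcs from $u_{j-1}$ to $u_j$, with flows $\min(g,f_j)$ and $\max(g,f_j)$;
- an input arc into $u_{j-1}$ with flow $f_j$, and an input arc into $u_j$ with flow $1-f_j$.

The input arcs are called *controls*. They carry a signal of length $2d$ that depends only on $y$.

**Proposition 2.4.** *The internal arcs of a wire satisfy (C2). The net inflow is $-g$ at $u_0$, is $g+1$ at $u_d$, and is $1$ at every other node.*

*Proof.* The two arcs from $u_{j-1}$ to $u_j$ have tension $M2^{j-1}f_j$. The first has flow one only when $f_j=1$, and the second has flow zero only when $f_j=0$. This gives (C2). Their total flow is $g+f_j$, which gives the net inflows. □

For the purpose of checking junctions, a wire thus behaves like a single arc with flow $g$.

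## 3. THE CONSTRUCTION REFRESH

Let $\Sigma_i=\{0,1\}^i\cup\{\bot\}$, where $\bot$ is an idle symbol. For $U\subseteq\Omega$, define $\mu_{U,i}:\Omega\to\Sigma_i$ as follows. If $\omega\in U$, then $\mu_{U,i}(\omega)$ consists of the leading $i$ digits in the $t$-digit binary expansion of $\omega$. Otherwise $\mu_{U,i}(\omega)=\bot$.

We encode these labels by a standard concatenated code. Regard a binary string $\sigma$ of length at most $t$ as the coefficient list of a polynomial over the field with $2t$ elements. List its $2t$ values, and replace each by its Hadamard codeword in $\{\pm1\}^{2t}$. Then append the negative of the resulting word. This gives

$$s(\sigma)\in\{\pm1\}^N,\qquad N=8t^2 .$$

Exactly half of the entries of $s(\sigma)$ equal $1$. The words of distinct strings of equal length differ in at least $N/4$ places. Put $s(\bot)=0$.

Let $W(\sigma)\in\{0,1\}^{2N}$ list the truth values of the statements $s_j(\sigma)=1$ and $s_j(\sigma)\ge0$, for $j=1,\dots,N$. Every $W(\sigma)$, including $W(\bot)$, has $N$ ones. Distinct labels in $\Sigma_i$ give words that differ in at least $N/2$ places. Write $W_{U,i}=W\circ\mu_{U,i}$. By Proposition 2.3,

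$$W_{U,i}^{\,q}\to g\circ\mu_{U,i}\quad\text{if $g$ has a constant number of ones and length at most } Nq/4. \tag{1}$$

**Definition 3.1.** Let $1\le k\le t$. We say that there is a *$(k,\Lambda)$-extender of size $S$* if, for some positive integer $q$,

$$W_{U,i}^{\,\Lambda q}\to W_{U,i+k}^{\,q}$$

with size $S$ for all $U\subseteq\Omega$ and all $0\le i\le t-k$. We call $q$ its *multiplicity* and $\Lambda$ its *loss*.

An extender finds $k$ further digits and keeps one copy in $\Lambda$. The purpose of REFRESH is to divide the loss by a constant $K$. We fix

$$K=2^{14},\qquad L=K^2,\qquad m=L^2+1,\qquad d=58 .$$

For integers $v$ and $u$, define

$$T(v)=\max\{0,\ L-|v-L^2/2|\},\qquad G(u)=2\sum_{v<u}T(v).$$

Note that $\sum_vT(v)=L^2$.

A *point* is an element $w$ of $\{1,\dots,N\}^m$. A *line* $\ell$ is a set of $N$ points obtained by fixing all coordinates but one. We write $\ell[j]$ for the point of $\ell$ whose free coordinate is $j$. A *cell* is a pair $(\ell,\nu)$ with $\nu\in\{1,\dots,L\}$. The number of cells is

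$$Q=LmN^{m-1}.$$

Let $\sigma$ be a string. For a point $w$, let $u_w$ be the number of its coordinates whose value $j$ has $s_j(\sigma)=1$. For a line $\ell$, let $v_\ell$ be the same count over its $m-1$ fixed coordinates. Put

$$y_w(\sigma)=G(u_w),\qquad y_\ell(\sigma)=G(v_\ell)+T(v_\ell),\qquad T_\ell(\sigma)=T(v_\ell).$$

All three functions are defined to be zero at $\bot$. We have $0\le y_w,y_\ell\le2L^2<2^d$. For a string, $u_{\ell[j]}$ equals $v_\ell+1$ or $v_\ell$ according as $s_j=1$ or $s_j=-1$. Hence, for all labels,

$$y_{\ell[j]}-y_\ell=s_jT_\ell . \tag{2}$$

The *imbalance* of a point $w$ is

$$\delta_w=\sum_{(\ell,j):\ \ell[j]=w}s_jT_\ell . \tag{3}$$

A cell $\gamma=(\ell,\nu)$ is *active* for $\sigma$ if $T_\ell(\sigma)\ge\nu$.

**Construction REFRESH**

The data are a $(k,\Lambda)$-extender of multiplicity $q$ with $\Lambda$ divisible by $L$, a set $U$, an index $i\le t-k$, and prescribed output prices. Put $q'=Qq/16$. Functions on $\Sigma_i$ are read as functions on $\Omega$ through $\mu_{U,i}$. Let $U_\gamma$ be the set of $\omega\in U$ for which the cell $\gamma$ is active.

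*Step 1.* For $\sigma'\in\Sigma_{i+k}$, form a word $h(\sigma')$ with one block for each cell. The block is $W(\sigma')^q$ if $\sigma'$ is a string and the cell is active for its first $i$ digits. Otherwise the block is $W(\bot)^q$. Build a gate from $h\circ\mu_{U,i+k}$ to $W_{U,i+k}^{\,q'}$ with the prescribed output prices. The input block of cell $\gamma$ carries $W^{\,q}_{U_\gamma,i+k}$.

*Step 2.* For each cell $\gamma$, use the extender to build a device $D_\gamma$ from $W_{U_\gamma,i}^{\,\Lambda q}$ to $W_{U_\gamma,i+k}^{\,q}$. Prescribe for its outputs the prices of the input heads in block $\gamma$ of the gate. Let $M$ be twice the largest absolute value of a price in these devices. Then, for each $\gamma=(\ell,\nu)$, subtract $My_\ell$ from all prices in $D_\gamma$.

*Step 3.* Each output arc of $D_\gamma$ now has some flow $g$ and head price $z-My_\ell$, where $z$ is the price of the corresponding gate input. Attach its head to the first node of a wire, with $d$ digits, carrying $g$ from $z-My_\ell$ to $z$. Make the last node of the wire the tail of that gate input.

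*Step 4.* For each point $w$, create a node all of whose ends have price $-My_w$. Each input arc of $D_{(\ell,\nu)}$ encodes some coordinate $s_j$. Place its tail at the node $\ell[j]$.

*Step 5.* Let $4m\Lambda q$ new arcs enter each node $w$. Give flow one to the first $\Lambda q(2m+\delta_w)$ of them, and flow zero to the others. Supply these arcs, and the controls of all the wires, from one gate with input $W_{U,i}^{\,(\Lambda/K)q'}$.

*Remark 3.1.* The saving occurs in Steps 4 and 5. A point is the tail of $2mL\Lambda q$ arcs, but their fluctuations cancel so well that $4m\Lambda q$ arcs suffice to balance it. In exchange, the devices $D_\gamma$ work at different price levels. The wires undo this. They act only on the outputs, which are $\Lambda$ times fewer than the inputs.

## 4. VALIDITY AND THE LOWER BOUND

We begin with the two estimates on which REFRESH depends.

**Lemma 4.1.** (a) *For every label, $|\delta_w|\le2m$ for all points $w$, and $\sum_w\delta_w=0$.*

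(b) *For every string, at least $Q/2$ cells are active.*

*Proof.* (a) At $\bot$ all imbalances vanish. For a string, write $u=u_w$ and $\alpha=|u-L^2/2|$. By (3),

$$\delta_w=uT(u-1)-(m-u)T(u)=u\bigl(T(u-1)-T(u)\bigr)+(2u-m)T(u).$$

The first term on the right has absolute value at most $m$. The second vanishes if $\alpha\ge L$. Otherwise its absolute value is at most

$$(2\alpha+1)(L-\alpha)\le(2L+1)^2/8\le m .$$

Finally, $\sum_w\delta_w=\sum_\ell T_\ell\sum_js_j=0$.

(b) Half of the entries of $s(\sigma)$ equal $1$. For a uniformly random line, $v_\ell$ is therefore binomial with mean $L^2/2$ and standard deviation $L/2$. The mean of $|v_\ell-L^2/2|$ is at most $L/2$, so the mean of $T_\ell$ is at least $L/2$. Exactly $T_\ell$ of the $L$ cells on $\ell$ are active. □

**Lemma 4.2.** *If there is a $(k,\Lambda)$-extender of size $S$ and $L$ divides $\Lambda$, then there is a $(k,\Lambda/K)$-extender of size $2QS$ whose output arcs are strict.*

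*Proof.* We check the steps of REFRESH in order.

Consider two distinct labels in $\Sigma_{i+k}$. At least one of them, say $\sigma'$, is a string. By Lemma 4.1(b), at least $Q/2$ blocks of $h(\sigma')$ equal $W(\sigma')^q$. The word of the other label $\sigma''$ has $W(\sigma'')^q$ or $W(\bot)^q$ in each of these blocks. The two words therefore differ in at least

$$\frac Q2\cdot\frac{Nq}2=2\cdot2Nq'$$

places. The output has length $2Nq'$, so Proposition 2.3 provides the gate of Step 1.

Step 2 preserves (C1) and (C2) inside each $D_\gamma$. In Step 3, Proposition 2.4 shows that the internal wire arcs satisfy (C2) and that all wire nodes are junctions. The arcs from the wires to the gate have tension zero, so they also satisfy (C2).

Next consider an input arc of $D_{(\ell,\nu)}$ that encodes $s_j$. This device receives the word of the current label when its cell is active, and $W(\bot)$ otherwise. The flow of the arc is therefore the truth value of one of the statements

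$$s_jT_\ell\ge\nu,\qquad s_jT_\ell>-\nu . \tag{4}$$

By (2), its tension is $Ms_jT_\ell+p$, where $p$ is its head price before the subtraction in Step 2. The integer $s_jT_\ell$ is larger by at least one where the flow is one than where it is zero. Since $|p|\le M/2$, condition (C2) follows.

The truth values in (4), summed over both statements and over $\nu=1,\dots,L$, give $L+s_jT_\ell$. The outflow of the node $w$ is thus $\Lambda q(mL+\delta_w)$. By Lemma 4.1(a), the flows in Step 5 are well defined and have constant sum. They make each node $w$ a junction.

These flows and the wire controls are functions of the label in $\Sigma_i$. There are $2NqQ$ wires, and $mN^m=NQ/L$. The signal to be supplied in Step 5 therefore has length

$$4m\Lambda qN^m+2d\cdot2NqQ=4NqQ\Bigl(\frac\Lambda L+d\Bigr)\le236\,\frac{NqQ\Lambda}{K^2}\le\frac N4\cdot\frac\Lambda K\,q' .$$

The first inequality uses $\Lambda\ge L$, and the second uses $236\cdot64\le K$. Hence (1) provides the gate of Step 5.

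It remains to count arcs. The devices $D_\gamma$ have at most $QS$ arcs in total. The number of other arcs is

$$2NqQ(4d+1)+\frac{4NqQ\Lambda}{L}+2Nq'\Bigl(\frac\Lambda K+1\Bigr)\le2N\Lambda qQ .$$

This is at most $QS$, because each $D_\gamma$ has $2N\Lambda q$ input arcs. □

The next lemma is the only place where nonzero slopes are introduced.

**Lemma 4.3.** *For every integer $\Lambda\ge16(t+33)$ there is a $(1,\Lambda)$-extender of size $O(\Lambda N)$.*

*Proof.* Fix $U$ and $i<t$. For a string $\sigma$ of length $i$, let $\theta(\sigma)$ be the least element of $\Omega$ whose expansion begins with $\sigma1$. Put $\theta(\bot)=2^t$, and read $\theta$ as a function on $\Omega$ through $\mu_{U,i}$. Let $\beta(\omega)$ be the truth value of $\omega\ge\theta$. Then $\beta$ is digit number $i+1$ on $U$, and $\beta=0$ outside $U$. Moreover, $\lambda-2\theta\ge1$ where $\beta=1$, and $\lambda-2\theta\le-1$ where $\beta=0$.

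We first build a device with output $(\beta,1-\beta)$. Let $z,z'$ be the prescribed prices, and let $M$ bound their absolute values. Take a wire carrying $\beta$ from $-2M\theta$ to $2M\theta$, using the $t+1$ binary digits of $\theta$. Add two output arcs:

- one with flow $\beta$ and slope $M$, leaving the last node;
- one with flow $1-\beta$ and slope $-M$, leaving the first node.

By Proposition 2.4, all nodes are junctions. The output tensions are $z+M(\lambda-2\theta)$ and $z'-M(\lambda-2\theta)$, so (C2) holds. The input consists of $2(t+1)$ controls, which are functions of the label in $\Sigma_i$.

Place $2N$ of these devices beside a gate from $W_{U,i}^{64}$ to $W_{U,i}^{8}$, which exists by (1). The combined input has length $4N(t+33)\le N\Lambda/4$. By (1) again,

$$W_{U,i}^{\,\Lambda}\to\bigl(W_{U,i}^{8},\ (\beta,1-\beta)^{2N}\bigr).$$

The signal on the right is a function of the label in $\Sigma_{i+1}$. Distinct labels differ in their prefix in $\Sigma_i$ or in their last digit, so their words differ in at least $4N$ places. Proposition 2.3 converts this signal into $W_{U,i+1}$. The total size is $O(\Lambda N+tN)=O(\Lambda N)$. □

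**Lemma 4.4.** *If there is a $(k,\Lambda)$-extender of size $S$ and $2k\le t$, then there is a $(2k,\Lambda^2)$-extender of size $(\Lambda+1)S$.*

*Proof.* Placing $\Lambda$ devices side by side gives $W_{U,i}^{\,\Lambda^2q}\to W_{U,i+k}^{\,\Lambda q}$. One further device gives $W_{U,i+k}^{\,\Lambda q}\to W_{U,i+2k}^{\,q}$. □

We can now prove the main result.

**Theorem 4.1.** *There are absolute constants $c_0,c>0$ with the following property. For every power of two $t\ge2$, there is an instance of problem (BX) with at most $2^{c_0\log^2t}$ elements for which $Y_E$ has at least $2^t$ extreme points. The first matroid is a partition matroid with classes of size two. The second is a direct sum of uniform and elementary split matroids.*

*Consequently, for all large $n$, some instance with at most $n$ elements has at least $2^{2^{c\sqrt{\log n}}}$ efficient extreme outcomes.*

*Proof.* Let $j$ be the least integer with $K^j\ge16(t+33)$. Lemma 4.3 gives a $(1,K^j)$-extender of size $t^{O(1)}$. Applying Lemma 4.2 $j-1$ times gives a $(1,K)$-extender.

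Suppose that we have a $(k,K)$-extender with $2k\le t$. Lemma 4.4 gives a $(2k,K^2)$-extender. Since $K^2=L$, Lemma 4.2 then gives a $(2k,K)$-extender. After $\log t$ such rounds we have a $(t,K)$-extender with strict output arcs.

We have applied the two lemmas $O(\log t)$ times. Each application multiplies the size by $K+1$ or by $2Q$. Since $L$ and $m$ are absolute constants, $Q=t^{O(1)}$. The final size is therefore $2^{O(\log^2t)}$.

Take the device of this extender for $U=\Omega$, $i=0$ and output prices zero. Its input flows are constant. Attach their tails to a new junction of price zero; condition (C2) is vacuous for these arcs. Attach the output heads to a second new node, which is a junction because their total flow is constant.

We now have a network that satisfies (C1) and (C2) everywhere. Its strict arcs include arcs carrying $W_{\Omega,t}$, and this signal determines $\omega$. Proposition 2.1 gives the first assertion, since there are two elements for each arc. For the second assertion, take the largest power of two $t$ with $c_0\log^2t\le\log n$. □

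*Remark 4.1.* OUTSET performs one iteration for each efficient edge, so it needs at least $2^t-1$ iterations on these instances. Any other method that lists $Y_E$ must produce as many edges.

The next result shows that the large outcome set does not come from long coefficients or from intractable matroids.

**Theorem 4.2.** *The instances of Theorem 4.1 can be chosen so that the criteria have integer coefficients of $O(t^2)$ bits, and independence in both matroids can be tested in time polynomial in the number of elements.*

*Proof.* Say that a construction has *height* $\Gamma$ if prescribed prices bounded by $Z\ge1$ lead to prices and slopes bounded by $\Gamma Z$. A gate has height at most $4$. Heights multiply under composition and do not grow when devices are placed side by side.

The extender of Lemma 4.3 has height $2^{O(t)}$. Lemma 4.4 squares the height. REFRESH multiplies it by an absolute constant, because $y_w,y_\ell\le2L^2$. The $(1,K)$-extender therefore has $\log\Gamma=O(t)$, and each of the $\log t$ later rounds replaces $\log\Gamma$ by $2\log\Gamma+O(1)$. At the end, $\log\Gamma=O(t^2)$. The bound on the coefficients now follows from Proposition 2.1.

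For independence, only the gates need attention. Use the notation of Proposition 2.3. In all our gates, $H_\sigma$ can be computed from $\sigma$ in polynomial time by the formulas above. Suppose that $|I|\le r$ and $|I\cap H_\sigma|>\kappa$. Then $I$ omits fewer than $\kappa'$ of the inputs in $H_\sigma$, and it has fewer than $l'-\kappa'$ elements outside $H_\sigma$. The input part of its incidence vector thus differs from $h(\sigma)$ in fewer than $l'$ places.

In each gate that we used, the word $h(\sigma)$ of a string $\sigma$ contains at least $4l'/N$ copies of $W(\sigma)$ among its designated segments of length $2N$. The only exception is the last gate of Lemma 4.3, where the copies encode $\sigma$ without its last digit. One of these copies has fewer than $N/4$ errors.

A copy consists of four Reed–Solomon–Hadamard words that agree up to complementation. One of them has fewer than $N/16=t^2/2$ errors, which is less than half the designed distance. Forney's algorithm [9] corrects this many errors in polynomial time.

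We therefore decode all quarter segments, append each possible last digit where needed, and add $\bot$ to the list. The list has polynomial length and contains every label whose constraint $I$ violates. It remains to check the listed constraints and the condition $|I|\le r$. □

The number of elements is at least $N=8t^2$, so the coefficients have polynomial length. Each weighted-sum problem on these instances can thus be solved in polynomial time [10].

Theorem 4.1 also has a consequence for the problem with a single criterion. Consider a deterministic algorithm that knows the two matroids and has unlimited computing power, but that inspects the weight vector only in rounds. In each round it chooses at most $P$ polynomials of degree at most $D$ in the weights and learns their signs. For a single matroid, one round of pairwise comparisons determines an optimal base.

**Corollary 4.1.** *For all large $n$ there are two matroids on at most $n$ elements for which every such algorithm that always finds a common base of maximum weight needs, in the worst case, at least*

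$$\frac{2^{c\sqrt{\log n}}}{\log(2PD+1)}$$

*rounds.*

*Proof.* Take the instance of Theorem 4.1, and restrict the weights to the line $a+\lambda b$, $\lambda\in\mathbf R$. On an interval where all earlier answers agree, the next round creates at most $2PD+1$ intervals or single points with constant answers. After $R$ rounds there are at most $(2PD+1)^R$ different outputs. The optimal faces at the $2^t$ values $\lambda(\omega)$ are pairwise disjoint, so $(2PD+1)^R\ge2^t$. □

## 5. ILLUSTRATIVE PROBLEM

The constants of Section 3 are too large for a numerical example of the whole construction. Its two main mechanisms can be seen on a small scale.

First we show how a digit is found. Take two nodes $u,u'$ with flow conservation. Two arcs with flows $x_1,x_2$ go from $u'$ to $u$, and two arcs with flows $x_3,x_4$ go back. The decision set is given by $x_1+x_2=x_3+x_4$ and $0\le x\le1$. Let

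$$C=\begin{bmatrix}-16&-2&0&-4\\ 4&1&0&0\end{bmatrix}.$$

For the weights $(1,\lambda)$, the optimal solutions are as follows.

| $\omega$ | $\lambda$ | $(x_1,x_2,x_3,x_4)$ | $Cx$ |
|---|---|---|---|
| 0 | 1 | $(0,0,0,0)$ | $(0,0)$ |
| 1 | 3 | $(0,1,1,0)$ | $(-2,1)$ |
| 2 | 5 | $(1,0,1,0)$ | $(-16,4)$ |
| 3 | 7 | $(1,1,1,1)$ | $(-22,5)$ |

The pair $(x_1,x_2)$ is the binary expansion of $\omega$. The other two arcs carry $\max(x_1,x_2)$ and $\min(x_1,x_2)$, as in one stage of a wire. Through them, the first digit moves the threshold for the second digit from $\lambda=2$ to $\lambda=6$.

Next we show the cancellation in REFRESH, using $L=2$ and $m=5$.

| $u$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $T(u)$ | 0 | 1 | 2 | 1 | 0 | 0 |
| $G(u)$ | 0 | 0 | 2 | 6 | 8 | 8 |
| $\delta_w$ when $u_w=u$ | 0 | $-4$ | $-4$ | 4 | 4 | 0 |

For $\Lambda q=1$, each point is the tail of $2mL=20$ arcs, but its outflow ranges over an interval of length only $8$. By Lemma 4.1, this ratio grows at least linearly with $L$. The number of digits needed by the wires grows only logarithmically. This is why a large constant $L$ reduces the loss.

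## 6. CONCLUDING REMARKS

Theorem 4.1 shows that the efficient outcome sets of bicriteria matroid intersection can be larger than any quasi-polynomial in the number of variables. This holds even though all extreme decisions are 0–1 vectors and every weighted-sum problem is easy. The statement is asymptotic, and we have made no attempt to optimize the very small constant $c$.

Every part of the construction except the gates is an ordinary network with unit capacities. The gates change one error-correcting code into another while losing only a constant fraction of the copies. Balcan and Harvey [1] used matroids with many prescribed, well-separated sets of low rank in a related way, to prove lower bounds in learning theory.

We do not know whether representable matroids, or networks of junctions, can take the place of the gates. A polynomial-size replacement with constant loss would carry the lower bound over to linear matroid intersection or to the assignment problem, respectively. We also do not know whether the order $\sqrt{\log n}$ in Theorem 4.1 is best possible.

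## REFERENCES

1. M.-F. Balcan and N. J. A. Harvey, *Submodular functions: learnability, structure, and optimization*, SIAM J. Computing **47** (2018), 703-754.
2. H. P. Benson, *Generating the efficient outcome set in multiple objective linear programs: the bicriteria case*, Acta Math. Vietnamica **22** (1997), 29-51.
3. K. Bérczi, T. Király, T. Schwarcz, Y. Yamaguchi and Y. Yokoi, *Hypergraph characterization of split matroids*, J. Combinatorial Theory Ser. A **194** (2023), 105697.
4. P. J. Carstensen, *Complexity of some parametric integer and network programming problems*, Mathematical Programming **26** (1983), 64-75.
5. P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. Thesis, University of Michigan, 1983.
6. T. K. Dey, *Improved bounds for planar k-sets and related problems*, Discrete and Computational Geometry **19** (1998), 373-382.
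7. J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, Combinatorial Structures and Their Applications, Gordon and Breach, New York (1970), 69-87.
8. D. Eppstein, *Geometric lower bounds for parametric matroid optimization*, Discrete and Computational Geometry **20** (1998), 463-476.
9. G. D. Forney, *Generalized minimum distance decoding*, IEEE Trans. Information Theory **12** (1966), 125-131.
10. A. Frank, *A weighted matroid intersection algorithm*, J. Algorithms **2** (1981), 328-336.
11. K. Gajjar and J. Radhakrishnan, *Parametric shortest paths in planar graphs*, Proc. 60th IEEE Symposium on Foundations of Computer Science (2019); arXiv:1811.05115.
12. C. Gentry, *Fully homomorphic encryption using ideal lattices*, Proc. 41st ACM Symposium on Theory of Computing (2009), 169-178.
13. D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. Thesis, University of California, Berkeley, 1980.
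14. P. Hrubeš and A. Yehudayoff, *Shadows of Newton polytopes*, Israel J. Mathematics **256** (2023), 311-343.
15. M. Joswig and B. Schröter, *Matroids from hypersimplex splits*, J. Combinatorial Theory Ser. A **151** (2017), 254-284.
16. K. Mulmuley and P. Shah, *A lower bound for the shortest path problem*, J. Computer and System Sciences **63** (2001), 253-267.
17. K. G. Murty, *Computational complexity of parametric linear programming*, Mathematical Programming **19** (1980), 213-219.
18. N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Mathematical Programming **5** (1973), 255-266.
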